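# Limits of Single-Call Acceleration for Inclusion Problems: A Lower Bound with Leading Constant 3 + 2/π, Sharp under Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the inclusion $0\in F(z)+A(z)$, where $F$ is $L$-Lipschitz, $A$ is maximally monotone, and $F+A$ is monotone although $F$ need not be. Cai and Zheng (2023) gave a single-call single-resolvent method with residual $O(LR/T)$ for this class, where $R$ bounds the initial distance to a solution and $T$ counts evaluations of $F$. Published results place the best leading constant between $3\sqrt3/2\approx2.60$ and $4$. We first prove that in sufficiently high dimension it is at least $3+2/\pi\approx3.64$. This holds on affine problems, for randomized algorithms with any finite budget of resolvent calls. We then show that the bound is asymptotically sharp for problems with Lipschitz Jacobians, even after adding arbitrary convex constraints or regularizers. The matching method is single-call and single-resolvent after a short warm start, and it returns its best iterate. If $A$ has monotonicity modulus $\mu L$ with $|\mu|<1$, both results hold with the constant $2+\frac2\pi\big(\arccos\mu+\sqrt{1-\mu^2}\big)$.

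## 1 Introduction

Constrained min-max optimization, variational inequalities and fixed-point equations can all be written as inclusions $0\in F(z)+A(z)$. A first-order method accesses such a problem through evaluations of $F$, which we call gradient calls, and through the resolvent of $A$.

Cai and Zheng (2023) showed that one call of each kind per iteration suffices for acceleration. Their Accelerated Reflected Gradient (ARG) method has residual $O(1/T)$ when $F$ is Lipschitz, $A$ is maximally monotone, and $F+A$ is monotone or mildly negatively comonotone. The order $1/T$ is optimal, and two-call methods attain it as well. Any saving in oracle calls must therefore appear in the leading constant. This leads to the question we study.

> *Under the assumptions of ARG, how small can the residual be after $T$ gradient calls, including the leading constant?* $\quad(*)$

We prove that no algorithm has a constant below $3+2/\pi$, and that this value is exact for a class of smooth problems with monotone $F+A$. Table 1 lists the earlier bounds.

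| | Result | Restriction | Constant |
|---|---|---|---|
| Upper bounds | ARG (Cai and Zheng, 2023) | $R$ replaced by a larger quantity | $12$ |
| | Composite FEG (Cai et al., 2024; Jiang and Yoon, 2026) | none (see Proposition 1) | $4$ |
| | **Theorem 2** | Assumption 2 | $3+2/\pi+\varepsilon$ |
| Lower bounds | Yoon and Ryu (2021) | deterministic methods | $1$ |
| | Park and Ryu (2022) | deterministic methods | $2$ |
| | Shugart and Altschuler (2025) | linear-span methods | $3\sqrt3/2$ |
| | **Theorem 1** | randomization allowed | $3+2/\pi$ |

*Table 1: The coefficient of $LR/T$ in the residual as $T\to\infty$, when $A$ and $F+A$ are monotone. Here $T$ counts gradient calls.*

### 1.1 Our Contributions

Our results allow $A$ to have monotonicity modulus $\mu L$ for any $\mu\in(-1,1)$. Define
$$\Gamma(\mu)=2+\frac2\pi\left(\arccos\mu+\sqrt{1-\mu^2}\right).$$
The setting of Cai and Zheng is $\mu=0$, where $\Gamma(0)=3+2/\pi$.

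> **Contribution 1:** We construct high-dimensional affine problems on which every randomized algorithm has expected residual at least $(\Gamma(\mu)-o(1))LR/T$ (Theorem 1). The number of resolvent calls affects only the dimension of the instance.

The next result shows that affine and smooth instances cannot give a larger constant.

> **Contribution 2:** For every $\varepsilon>0$, we give an anchored multistep method whose best iterate has residual at most $(\Gamma(\mu)+\varepsilon)LR/T$ for large $T$ (Theorem 2). The problem must consist of a monotone part with Lipschitz Jacobians plus an arbitrary maximally monotone term (Assumption 2). After a warm start, each iteration makes one gradient call and one resolvent call.

The function $\Gamma$ joins two known constants. As $\mu\to1$ it tends to $2$, the optimal constant for nonexpansive fixed-point problems. As $\mu\to-1$ it tends to $4$, the constant of the fast extragradient (FEG) method.

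Without Assumption 2, a gap remains. ARG is analyzed for $\rho$-comonotone $F+A$ with $\rho\in[-\frac1{60L},0]$. Throughout this range, Theorem 1 and Proposition 1 place the optimal constant between
$$3+\frac2\pi>3.63\qquad\text{and}\qquad\frac4{1+2\rho L}<4.14 .$$
Our hard operator $A$ is not a subdifferential in general. The lower bound therefore concerns the inclusion class for which ARG is analyzed, and we do not claim it for the min-max subclass.

### 1.2 Related Works

**Accelerated Methods.** Anchoring goes back to Halpern (1967), and Lieder (2021) proved the constant $2$ for nonexpansive maps. Yoon and Ryu (2021) obtained the $O(1/T)$ rate for Lipschitz monotone operators, and Lee and Kim (2021) improved its constant with FEG. Cai et al. (2024) extended FEG to inclusions. Jiang and Yoon (2026) give its bound in the form $2LR/n$ after $n$ two-call iterations.

Our method is a multistep form of the forward-reflected-backward method of Malitsky and Tam (2020), whose step-size limit $1/(2L)$ is tight (Shehu, 2026). Its analysis uses the anchoring potential of the works above, in the continuous-time form studied by Suh et al. (2023). It also borrows two ideas from numerical analysis: multipliers for multistep methods (Nevanlinna and Odeh, 1981) and commutator estimates for slowly varying coefficients (Lax and Nirenberg, 1966).

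**Lower Bounds.** The closest result is due to Shugart and Altschuler (2025). They take $A=0$ and derive the constant $3\sqrt3/2$ from polynomial approximation on a half-disc. Our instance uses a non-monotone $F$ whose effect is offset by $A$, which leads to a different extremal problem.

We follow the Krylov-subspace approach of Nemirovsky (1992). Our $F$ is the signed cyclic shift used by Park and Ryu (2022), whose instance corresponds to $A=I$. The new ingredient is the operator $A$. The passage to randomized algorithms uses rotational invariance, as in the block Krylov reduction of Chewi et al. (2023).

## 2 Preliminaries

**Basic Notations.** Vectors carry the Euclidean norm and linear maps the operator norm. An operator $E$ is $\rho$-comonotone if $\langle u-u',z-z'\rangle\ge\rho\|u-u'\|^2$ whenever $u\in E(z)$ and $u'\in E(z')$. It is monotone if this holds with $\rho=0$, and it is then $\rho$-comonotone for every $\rho\le0$. The resolvent is $J_{\eta A}=(I+\eta A)^{-1}$.

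**Polynomials.** We write $\operatorname{avg}\phi=\frac1{2\pi}\int_{-\pi}^{\pi}\phi(\theta)\,d\theta$. All polynomials have real coefficients, and a cosine polynomial is a polynomial in $\cos\theta$. Every continuous even $2\pi$-periodic function is a uniform limit of cosine polynomials. By the Fejér–Riesz theorem, a nonnegative cosine polynomial equals $|\ell(e^{i\theta})|^2$ for some polynomial $\ell$.

**Fact 1.** *Let $\phi$ be a cosine polynomial, and let $P$ be the polynomial with $\operatorname{Re}P(e^{i\theta})=(1-\cos\theta)\phi(\theta)$. Then*
$$P(1)=0,\qquad -P'(1)=\operatorname{avg}\phi,\qquad P(0)=\operatorname{avg}\big((1-\cos\theta)\phi\big).$$

*Proof.* The first and third identities follow by setting $\theta=0$ and by averaging. Hence $(1-\cos\theta)\phi=-\sum_jP_j(1-\cos j\theta)$. The second identity follows from the Fejér kernel formula $\operatorname{avg}\frac{1-\cos j\theta}{1-\cos\theta}=j$. ∎

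The constant $\Gamma(\mu)$ enters through the continuous function
$$\phi_\mu(\theta)=\min\Big\{1,\frac{1-\mu}{1-\cos\theta}\Big\}.$$
With $\theta_0=\arccos\mu$, direct integration gives
$$\operatorname{avg}\phi_\mu=\frac{\theta_0+(1-\mu)\cot(\theta_0/2)}\pi=\frac{\theta_0+\sin\theta_0}\pi=\frac{\Gamma(\mu)}2-1.\tag{1}$$

### 2.1 Problem Formulation

We are given $F:\mathbb R^d\to\mathbb R^d$, $A:\mathbb R^d\rightrightarrows\mathbb R^d$ and a starting point $z_0$. Fix $L,R>0$ and $\mu\in(-1,1)$.

**Assumption 1.**
1. $F$ is $L$-Lipschitz.
2. $A-\mu LI$ is maximally monotone.
3. $F+A$ is monotone and has a zero $z^*$ with $\|z_0-z^*\|\le R$.

For $\mu=0$, these are Assumptions 1 and 2 of Cai and Zheng (2023) with $\rho=0$. The next assumption is used only in Theorem 2.

**Assumption 2 (Smoothness).** We have $A=A_0+A_1$, where $A_1$ is maximally monotone and $A_0:\mathbb R^d\to\mathbb R^d$. Both $A_0-\mu LI$ and $F+A_0$ are monotone, and $F$ and $A_0$ have $\Lambda$-Lipschitz Jacobians.

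For example, $A_1$ may be a normal cone or the subdifferential of a convex regularizer. The algorithm is not told the decomposition, and the Jacobian of $A_0$ may be arbitrarily large. Single-valued affine problems satisfying Assumption 1 satisfy Assumption 2 with $\Lambda=0$.

**Oracle Model.** A gradient call returns $F(w)$. A resolvent call returns $J_{\eta A}(w)$, for any $\eta>0$ with $1+\eta\mu L>0$. An algorithm knows $z_0,L,R,\mu$. Its queries and its output are arbitrary measurable functions of the earlier answers and a random seed.

### 2.2 Convergence Measure

Following Cai and Zheng, we use the tangent residual
$$r^{tan}(z)=\min_{c\in A(z)}\|F(z)+c\|.$$
A resolvent call $z=J_{\eta A}(w)$ provides the element $c=(w-z)/\eta$ of $A(z)$. One gradient call then gives the vector $u=F(z)+c$, which satisfies $r^{tan}(z)\le\|u\|$. We call $u$ the *computed residual* at $z$.

## 3 A Lower Bound on the Number of Gradient Calls

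We construct a problem in which each gradient call reveals one new coordinate and resolvent calls reveal none. A triangular $A$ has the second property, and it can still make the problem harder than $A=I$ does. We choose $A$ to maximize this effect while keeping $A-\mu LI$ and $F+A$ monotone.

**Theorem 1.** *For every $\mu\in(-1,1)$ and $\varepsilon>0$ there is an integer $m$ with the following property. For all $L,R>0$ and integers $T\ge1$, $K\ge0$, there is a dimension $d$ such that, for every randomized algorithm on $\mathbb R^d$ making at most $T$ gradient calls and $K$ resolvent calls, some problem with affine $F$ and $A$ satisfies Assumption 1 and*
$$\mathbb E\,r^{tan}(z_{\rm out})\ge\frac{(\Gamma(\mu)-\varepsilon)LR}{T+2m}.$$

The instance is built from a scalar polynomial.

**Lemma 1.** *There are polynomials $a$ with*
$$a(1)=1,\qquad\operatorname{Re}a(e^{i\theta})\ge\max\{\mu,\cos\theta\}\quad\text{for all }\theta,\tag{2}$$
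*for which $\kappa=a'(1)$ is positive and arbitrarily close to $\Gamma(\mu)/2-1$.*

*Proof.* Take a cosine polynomial $\phi\le\phi_\mu$ uniformly close to $\phi_\mu$. Set $a=1-P$, with $P$ as in Fact 1. Then
$$\operatorname{Re}a\ge1-(1-\cos\theta)\phi_\mu=\max\{\mu,\cos\theta\}$$
and $a'(1)=\operatorname{avg}\phi$. Now use (1). ∎

Let $V_k=\operatorname{span}(e_1,\dots,e_k)\subseteq\mathbb R^n$, and let $\mathbf 1$ be the all-ones vector. Let $S$ be the orthogonal matrix with $Se_j=e_{j+1}$ for $j<n$ and $Se_n=-e_1$.

**Lemma 2.** *Let $a$ have degree $m$ and satisfy (2), with $\kappa=a'(1)>0$. For every $n\ge2m$ there is an $n\times n$ matrix $M$ such that, with $G=M-S$:*

1. *$M-\mu I$ and $G$ are monotone;*
2. *$MV_k\subseteq V_k$ for $m\le k\le n-m$;*
3. *$G\mathbf 1\in V_m$, $\;G^\top\mathbf 1\perp V_{n-m}$, and $\mathbf 1^\top G\mathbf 1=2(1+\kappa)$.*

*Proof.* Let $M_0=a(S^\top)$. The matrix $S$ is normal with eigenvalues on the unit circle, so (2) shows that $M_0-\mu I$ and $M_0-S$ are monotone. We can write $M_0=M_+-W$, where $M_+$ is upper triangular and
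$$W=\sum_{j=1}^ma_j\sum_{i=1}^je_{n+i-j}\,e_i^\top.$$
The matrix $W$ occupies the last $m$ rows and the first $m$ columns. We remove this corner by adding monotone matrices.

Put $x=W^\top\mathbf 1$ and $y=W\mathbf 1$. These vectors are supported on the first and the last $m$ coordinates respectively, and
$$\mathbf 1^\top x=\mathbf 1^\top y=\textstyle\sum_jja_j=\kappa.$$
Let $\Pi$ be the orthogonal projection onto the vectors that are supported on these two blocks and sum to zero on each block. The matrix $W'=W-yx^\top/\kappa$ occupies the same corner as $W$ and has zero row and column sums. Hence $W'=\Pi W'\Pi$, and $W'+\|W'\|\Pi$ is monotone. Define
$$M=M_0+\tfrac1\kappa(x+y)(x+y)^\top+W'+\|W'\|\Pi.\tag{3}$$
Since $M-M_0$ is monotone, item 1 holds.

Expanding (3) gives
$$M=M_++\tfrac1\kappa\big(xx^\top+xy^\top+yy^\top\big)+\|W'\|\Pi.$$
If $v\in V_k$ with $m\le k\le n-m$, then $y^\top v=0$ and $x,\Pi v\in V_m$. This proves item 2.

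The matrix $M_++W$ is circulant, with all row and column sums equal to $a(1)=1$. Thus $M_0\mathbf 1=\mathbf 1-2y$ and $M_0^\top\mathbf 1=\mathbf 1-2x$. By (3), $M\mathbf 1=\mathbf 1+2x$ and $M^\top\mathbf 1=\mathbf 1+2y$. Since $S\mathbf 1=\mathbf 1-2e_1$ and $S^\top\mathbf 1=\mathbf 1-2e_n$, we obtain
$$G\mathbf 1=2(x+e_1),\qquad G^\top\mathbf 1=2(y+e_n).$$
This proves item 3. ∎

*Proof of Theorem 1.* Choose $a$ from Lemma 1 with $2(1+\kappa)>\Gamma(\mu)-\varepsilon$. Let $m$ be its degree, and apply Lemma 2 with $n=T+2m$. By translation and scaling, we may assume $z_0=0$, $L=1$ and $R=\sqrt n$.

**The instance.** We work in $\mathbb R^{n\times D}$ with the Frobenius norm, where $D$ is large. Fix a unit vector $f\in\mathbb R^D$ and set
$$F(Z)=-SZ-G\mathbf 1f^\top,\qquad A(Z)=MZ.$$
Assumption 1 holds with the solution $\mathbf 1f^\top$. The algorithm receives the rotated operators $Q^{-1}\circ F\circ Q$ and $Q^{-1}\circ A\circ Q$, where $Q$ is a uniformly random orthogonal transformation of $\mathbb R^{n\times D}$.

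**What the algorithm can reach.** Let $\Xi_1,\dots,\Xi_{T+K+1}$ be independent standard Gaussian $n\times D$ matrices, and let $\mathcal W\subseteq\mathbb R^D$ be the span of all their rows. Define the subspaces
$$\mathcal V_k=\{vf^\top+Y:\ v\in V_k,\ \text{every row of }Y\text{ lies in }\mathcal W\}.$$
Each of them contains every $\Xi_i$. For $m\le k\le n-m$, Lemma 2 gives
$$F(\mathcal V_k)\subseteq\mathcal V_{k+1},\qquad J_{\eta A}(\mathcal V_k)\subseteq\mathcal V_k.\tag{4}$$
For the second inclusion, note that $I+\eta M$ is invertible and preserves $V_k$, so its inverse also preserves $V_k$.

Fix the algorithm's seed and sample $Q$ gradually. At each moment, $Q$ has been revealed on the span $\mathcal S$ of the earlier queries and answers. Conditionally on this information, its restriction $\mathcal S^\perp\to(Q\mathcal S)^\perp$ is a uniformly random isometry.

Suppose the $i$-th query $w$ has a nonzero component in $\mathcal S^\perp$. The direction of the image of that component is uniform in $(Q\mathcal S)^\perp$. We generate it by projecting $\Xi_i$ onto $(Q\mathcal S)^\perp$ and normalizing. In all cases, therefore, $Qw\in Q\mathcal S+\mathbb R\Xi_i$. The answer is the preimage under $Q$ of $F(Qw)$ or $J_{\eta A}(Qw)$, and we sample its unrevealed component with independent randomness. Both steps preserve the conditional uniformity of the rest of $Q$. The output is treated as one more query.

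By (4) and induction, $Q\mathcal S\subseteq\mathcal V_{m+j}$ after $j$ gradient calls. Hence $Z=Qz_{\rm out}$ lies in $\mathcal V_{m+T}=\mathcal V_{n-m}$.

**The residual.** Write $Z=vf^\top+Y$ as in the definition of $\mathcal V_{n-m}$, and let $f'$ be the projection of $f$ onto $\mathcal W^\perp$. Then $Yf'=0$, and item 3 of Lemma 2 gives
$$\mathbf 1^\top\big(F(Z)+A(Z)\big)f'=\mathbf 1^\top G(v-\mathbf 1)\,\|f'\|^2=-2(1+\kappa)\|f'\|^2.$$
Therefore $r^{tan}(z_{\rm out})\ge2(1+\kappa)\|f'\|/\sqrt n$.

The law of $\mathcal W$ is rotation invariant, and $\dim\mathcal W\le n(T+K+1)$. It follows that
$$\mathbb E\|f'\|\ge\mathbb E\|f'\|^2\ge1-n(T+K+1)/D.$$
For large $D$, the expected residual over $Q$ and the seed exceeds $(\Gamma(\mu)-\varepsilon)LR/n$. Some fixed $Q$ then gives the stated bound. ∎

**Remark 1.** For $\mu=0$, the polynomial $a(\zeta)=(3+4\zeta+\zeta^2)/8$ has real part $(1+\cos\theta)^2/4$ on the unit circle, so it satisfies (2). It has $\kappa=3/4$. This gives the explicit lower bound $(3.5-\varepsilon)LR/(T+4)$ for every $T\ge1$ and $\varepsilon>0$.

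## 4 A Matching Single-Call Method for Smooth Problems

We now define the *Anchored Multistep Gradient* (AMG) method. Its coefficients come from the following lemma, which solves the extremal problem dual to Lemma 1.

**Lemma 3.** *For every $s_0>\Gamma(\mu)/2$ there are $\sigma>0$, polynomials $\alpha(\zeta)=\sum_j\alpha_j\zeta^j$ and $\psi(\zeta)=\sum_j\psi_j\zeta^j$, and a cosine polynomial $h$ such that:*

1. *$\alpha(1)=0$, $\alpha_0>1-\mu$, and $s:=-\alpha'(1)$ lies in $(1,s_0)$;*
2. *$\psi_0=1$ and $\psi(1)=\psi'(1)=0$;*
3. *$0\le h\le1$, $h(0)=1$, and $\lambda=1-h^2$ satisfies*
$$\operatorname{Re}\alpha(\zeta)+\mu\lambda(\theta)\ge|\psi(\zeta)-\lambda(\theta)|+\sigma|1-\zeta|^2\qquad\text{for all }\zeta=e^{i\theta}.\tag{5}$$

Given a budget $T$ and a parameter $\beta\in(0,\frac1{10})$, put
$$n=\lceil\beta T\rceil,\qquad k=\lceil\beta^2T\rceil,\qquad N=T-2n.$$
Run $n$ iterations of composite FEG with step size $1/(2L)$ (see Appendix B), and set $x_t=z_n$ for all $t\le k$. Then, with $\eta=1/(\alpha_0L)$, update for $t=k+1,\dots,N$:
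$$x_t=J_{\eta A}\Big[\sum_{j\ge1}\Big(\eta\psi_jF(x_{t-j})-\frac{\alpha_j}{\alpha_0}x_{t-j}\Big)+\frac s{\alpha_0t}(x_k-x_{t-1})\Big].\tag{AMG}$$
The output is the iterate whose computed residual has the smallest norm. The whole procedure makes at most $T$ calls of each kind.

For $\alpha=s(1-\zeta)$ and $\psi=(1-\zeta)^2$, the update is the forward-reflected-backward method with an anchor. With $\lambda=0$, condition (5) then asks for $s>2$, which is the familiar restriction $\eta<1/(2L)$.

**Theorem 2.** *For every $\mu\in(-1,1)$ and $\varepsilon>0$ there is a choice of $\alpha,\psi,\beta$ with the following property. For every $\Lambda_0\ge0$ there is $T_0=T_0(\mu,\varepsilon,\Lambda_0)$ such that, for all $T\ge T_0$ and every problem in any dimension satisfying Assumptions 1 and 2 with $\Lambda R\le\Lambda_0L$, the output of AMG satisfies*
$$r^{tan}(z_{\rm out})\le\frac{(\Gamma(\mu)+\varepsilon)LR}T.$$

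**Remark 2.** The instances of Theorem 1 have $\Lambda=0$. So for each fixed $\Lambda_0$, the optimal dimension-free leading constant on this class is exactly $\Gamma(\mu)$. Neither randomization nor additional resolvent calls improve it. We do not optimize $T_0$ or the degrees of $\alpha$ and $\psi$.

Complete proofs of Lemma 3 and Theorem 2 are in Appendix A.

**Proof Sketch.** Take $\mu=0$. The operator $(1-\lambda)(F+A)+\lambda A$ is monotone for every $\lambda\in[0,1]$, while the potential arguments for ARG and FEG use only $\lambda=0$. For affine operators, $\lambda$ may depend on the frequency at which the iterates oscillate. We take $\lambda\approx0$ at low frequencies and $\lambda\approx1$ at high frequencies, and (5) is the resulting stability condition.

After the warm start, the iterates move by $O(R/T)$ per step. The Jacobians along the trajectory thus change slowly, and stability persists for nonlinear problems. A weighted energy estimate then bounds the usual anchoring potential on average over the final iterations. This gives a residual close to $2sLR/T$.

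## 5 Conclusion

On the inclusion class of Cai and Zheng, the leading constant of the $O(LR/T)$ rate cannot be reduced below $3+2/\pi$. Under Assumption 2, single-call single-resolvent iterations approach this value after a short warm start. The exact constant remains open for general nonsmooth problems with monotone $F+A$, where it lies in $[3+2/\pi,4]$, and for $\rho<0$.

## Appendix A: Missing Proofs in Section 4

### A.1 Proof of Lemma 3

**The extremal functions.** Let $\theta_0=\arccos\mu$, and let $\lambda_*$ be the indicator of $\{\theta:\cos\theta<\mu\}$. Define
$$\Phi(\zeta)=1-\frac{\theta_0}\pi-\frac2\pi\sum_{j\ge1}\frac{\sin j\theta_0}j\,\zeta^j.$$
Up to a constant, $\Phi$ is a linear combination of $\log(1-e^{\pm i\theta_0}\zeta)$. It belongs to the Hardy space $H^2$ and is analytic near $\zeta=1$. For $\zeta=e^{i\theta}$ with $\theta\ne\pm\theta_0$, summing the series gives
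$$\operatorname{Re}\Phi=\lambda_*,\qquad\operatorname{Im}\Phi=-\frac1{2\pi}\log\frac{1-\cos(\theta+\theta_0)}{1-\cos(\theta-\theta_0)}.$$
In particular, $\Phi(1)=0$ and $\sin\theta\,\operatorname{Im}\Phi\le0$. Also $0<\Phi(0)<1$. Set
$$\gamma_*(\zeta)=1-\frac{\Phi(0)}2+\frac{1+\zeta}{2(1-\zeta)}\Phi(\zeta),\qquad\psi_*(\zeta)=(1-\zeta)^2\gamma_*(\zeta).$$
Then $\gamma_*\in H^2$ has real Taylor coefficients, and $\gamma_*(0)=1$.

On the unit circle we have $(1-\zeta)^2=-2(1-\cos\theta)\zeta$ and $\frac{1+\zeta}{1-\zeta}=\frac{i\sin\theta}{1-\cos\theta}$. These identities give $\psi_*-\lambda_*=-\zeta r$, where
$$\begin{aligned}r&=(2-\Phi(0))(1-\cos\theta)-\sin\theta\,\operatorname{Im}\Phi+\lambda_*\cos\theta\\&=2(1-\cos\theta)\operatorname{Re}\gamma_*+\lambda_*\cos\theta.\end{aligned}$$
The first line shows that $r\ge(1-\cos\theta)+\lambda_*\cos\theta\ge0$, so $|\psi_*-\lambda_*|=r$. By the second line,
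$$q_*:=\frac{|\psi_*-\lambda_*|-\mu\lambda_*}{1-\cos\theta}=2\operatorname{Re}\gamma_*+\phi_\mu-1.$$
Moreover, $\lambda_*\cos\theta-\sin\theta\operatorname{Im}\Phi=\operatorname{Re}(\zeta\Phi)$ has average zero. Using (1), we conclude that
$$\operatorname{avg}q_*=\frac{\Gamma(\mu)}2>1,\qquad\operatorname{avg}\big((1-\cos\theta)q_*\big)=2-(1+\mu)\Phi(0)>1-\mu.\tag{6}$$

**Polynomial approximation.** Let $\gamma^{(j)}$ be the Taylor polynomial of $\gamma_*$ of degree $j$, and put $\psi^{(j)}=(1-\zeta)^2\gamma^{(j)}$. Define
$$h^{(j)}(\theta)=\Pr\Big[\operatorname{Binomial}\big(j,\tfrac{1-\cos\theta}2\big)\le j\,\tfrac{1-\mu}2\Big],\qquad\lambda^{(j)}=1-(h^{(j)})^2.$$
The function $h^{(j)}$ is a cosine polynomial with values in $[0,1]$ and $h^{(j)}(0)=1$. The law of large numbers gives $\lambda^{(j)}\to\lambda_*$ almost everywhere. Markov's inequality gives $\lambda^{(j)}/(1-\cos\theta)\le2/(1-\mu)$.

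The function $q^{(j)}=\big(|\psi^{(j)}-\lambda^{(j)}|-\mu\lambda^{(j)}\big)/(1-\cos\theta)$ is even and extends continuously to $\theta=0$. It satisfies
$$|q^{(j)}-q_*|\le2|\gamma^{(j)}-\gamma_*|+\frac{2|\lambda^{(j)}-\lambda_*|}{1-\cos\theta}.$$
The right side tends to zero in $L^1$, by convergence in $H^2$ and dominated convergence.

Take $j$ large and $\sigma>0$ small, and set $\psi=\psi^{(j)}$ and $h=h^{(j)}$. Choose a cosine polynomial $\phi$ with $q^{(j)}+2\sigma\le\phi\le q^{(j)}+3\sigma$, and let $\alpha$ be the polynomial $P$ of Fact 1. Items 2 and 3 hold by construction. Item 1 follows from Fact 1 and (6). ∎

### A.2 Stability with Slowly Varying Coefficients

We consider sequences $g=(g_t)_{t\in\mathbb Z}$ in $\mathbb R^d$ with the $\ell^2$ inner product. A Laurent polynomial $p$ acts by $(pg)_t=\sum_jp_jg_{t-j}$. Cosine polynomials act in the same way through $\zeta=e^{i\theta}$, and they are self-adjoint. We write $\nabla g_t=g_t-g_{t-1}$. A sequence of matrices acts by $(Bg)_t=B_tg_t$.

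**Lemma 4.** *Let $\alpha,\psi,h,\sigma$ be as in Lemma 3. Suppose that for every $t$, the matrices $G_t$ and $G_t-B_t-\mu I$ are monotone and*
$$\|B_t\|\le1,\qquad\|B_t-B_{t-1}\|\le\tau,\qquad\|G_t-G_{t-1}\|\le\tau.$$
*Define*
$$(\mathcal Pg)_t=G_tg_t+\sum_{j\ge0}(\alpha_jI-\psi_jB_{t-j})g_{t-j}.$$
*Then every finitely supported $g$ satisfies*
$$\langle g,\mathcal Pg\rangle\ge\frac\sigma2\|\nabla g\|^2-C\tau^2\|g\|^2,$$
*where $C$ depends only on $\mu,\alpha,\psi,h,\sigma$.*

*Proof.* We use two elementary estimates for a Laurent polynomial $p$. First, if consecutive matrices of a sequence $X$ differ by at most $2\tau$, then the commutator $[p,X]=pX-Xp$ has norm at most $2\tau\sum_j|jp_j|$. Second, if $p$ vanishes at $\zeta=1$, then $\|pg\|\le C_p\|\nabla g\|$.

Put $\mathcal E=\tau\|g\|\|\nabla g\|$ and $\Sigma_t=(G_t+G_t^\top)/2$. Since $h^2+\lambda=1$,
$$\begin{aligned}\langle g,\mathcal Pg\rangle={}&\langle g,h^2\Sigma g\rangle+\langle g,\lambda(\Sigma-B-\mu I)g\rangle\\&+\big[\langle g,(\alpha+\mu\lambda)g\rangle-\langle g,(\psi-\lambda)Bg\rangle\big].\end{aligned}$$

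*First term.* The commutator $[h,\Sigma]$ is skew-adjoint, so $\langle g,[h,\Sigma]g\rangle=0$. Therefore
$$\langle g,h^2\Sigma g\rangle=\langle hg,\Sigma hg\rangle+\langle(h-1)g,[h,\Sigma]g\rangle\ge-C\mathcal E.$$

*Second term.* Write $\lambda=|\ell_1|^2$ on the unit circle, so that $\ell_1(1)=0$. The matrices $X_t=\Sigma_t-B_t-\mu I$ are monotone. Hence
$$\langle g,\lambda Xg\rangle=\langle\ell_1g,X\ell_1g\rangle+\langle\ell_1g,[\ell_1,X]g\rangle\ge-C\mathcal E.$$

*Third term.* By (5), we can write $\operatorname{Re}\alpha+\mu\lambda-\sigma|1-\zeta|^2=|\ell_2|^2$, where $\ell_2(1)=0$ and $|\psi-\lambda|\le|\ell_2|^2$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\langle g,(\alpha+\mu\lambda)g\rangle=\|\ell_2g\|^2+\sigma\|\nabla g\|^2,$$
$$|\langle g,(\psi-\lambda)Bg\rangle|\le\|\ell_2g\|\,\|\ell_2Bg\|\le\|\ell_2g\|^2+C\mathcal E.$$

Adding the three bounds yields $\langle g,\mathcal Pg\rangle\ge\sigma\|\nabla g\|^2-C\mathcal E$. Young's inequality completes the proof. ∎

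### A.3 Bounding the Steps

From now on we work in the setting of Theorem 2. Rescale so that $L=R=1$ and $\Lambda\le\Lambda_0$, and translate so that $x_k=0$. All constants $C$ and all terms $O(\cdot)$ and $o(1)$ depend only on the data of Lemma 3, on $\beta$ and on $\Lambda_0$. Limits are taken as $T\to\infty$.

Let $u_t$ be the computed residual at $x_t$, where $u_k$ comes from the warm start. Proposition 1 gives
$$\|u_k\|\le4/n,\qquad\|z^*\|\le1+n^{-1/2}.\tag{7}$$
Put $v_t=x_t-x_{t-1}$, which vanishes for $t\le k$, and put $p_t=x_{t-1}/t$ for $t\ge k$. Then
$$t\,\nabla p_t=v_{t-1}-p_{t-1}\qquad(t>k).\tag{8}$$
Since $\psi_0=1$, the update (AMG) reads
$$u_t+\sum_{j\ge0}\big(\alpha_jx_{t-j}-\psi_jF(x_{t-j})\big)+sp_t=0\qquad(k<t\le N).\tag{9}$$
At $t=k$, the left side of (9) equals $u_k$.

Let $B_t$ and $G_t$ be the averages of the Jacobians of $F$ and $F+A_0$ over the segment $[x_{t-1},x_t]$. They satisfy the norm and monotonicity conditions of Lemma 4. From index $t-1$ to index $t$, each changes by at most $2\Lambda_0\max\{\|v_t\|,\|v_{t-1}\|\}$.

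We have $F(x_t)-F(x_{t-1})=B_tv_t$, and monotonicity of $A_1$ gives $\langle\nabla u_t,v_t\rangle\ge\langle G_tv_t,v_t\rangle$. Take the difference of (9) at $t$ and $t-1$, and then the inner product with $v_t$. This gives
$$\langle v_t,(\mathcal Pv)_t\rangle\le-s\langle v_t,\nabla p_t\rangle+\mathbb 1_{\{t=k+1\}}\|u_k\|\|v_t\|\qquad(k<t\le N).\tag{10}$$

**Lemma 5.** *For large $T$, we have $\max_{t\le N}\|v_t\|=O(1/T)$ and $\sum_{t\le N}\|\nabla v_t\|^2=O(1/T^2)$.*

*Proof.* Let $\delta_t=\max\{4/n,\max_{j\le t}\|v_j\|\}$. Then $\|p_t\|\le\delta_{t-1}$, and (8) gives $\|\nabla p_t\|\le2\delta_{t-1}/k$.

The coefficient of $v_t$ in $(\mathcal Pv)_t$ is $G_t-B_t+\alpha_0I$. Its symmetric part is at least $(\mu+\alpha_0)I\succeq I$. Hence (10) implies
$$\|v_{k+1}\|\le\|u_k\|\le4/n,\qquad\delta_t\le C\delta_{t-1}.\tag{11}$$
In particular, the last term of (10) is at most $16/n^2$.

Fix $t$. Apply Lemma 4 to the sequence that equals $v$ up to time $t$ and vanishes afterwards. Keep the matrices constant after time $t$, so that $\tau=2\Lambda_0\delta_t$ is admissible. Since $(\mathcal Pg)_j$ involves only $g_i$ with $i\le j$, summing (10) gives
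$$\frac\sigma2\Big(\|v_t\|^2+\sum_{j\le t}\|\nabla v_j\|^2\Big)\le\frac{C_0\delta_t}T\Big(1+\sum_{j=k}^{t-1}\delta_j\Big)+C_0T\delta_t^4\tag{12}$$
for some constant $C_0$. Here we used $n\ge\beta T$ and $k\ge\beta^2T$.

Let $C_1=\max\{4C_0/\sigma,\,4/\beta\}$. We show by induction that, for large $T$,
$$\delta_t\le\frac{C_1}T\Big(1+\sum_{j=k}^{t-1}\delta_j\Big)\qquad(k\le t\le N).\tag{13}$$
This holds at $t=k$. Suppose it holds up to $t-1$. Then
$$1+\sum_{j=k}^{t-1}\delta_j\le(1+C_1/T)^T\le e^{C_1}.$$
So $\delta_{t-1}\le C_1e^{C_1}/T$, and $\delta_t=O(1/T)$ by (11). For $T$ above a threshold independent of $t$, the last term of (12) is at most $\sigma\delta_t^2/4$. If $\delta_t=\delta_{t-1}$, then (13) is immediate. Otherwise $\delta_t=\|v_t\|$, and (13) follows from (12).

Thus $\delta_N=O(1/T)$. The second claim follows from (12) at $t=N$. ∎

### A.4 Proof of Theorem 2

All sums over $t$ below run from $k+1$ to $N$. By Lemma 5, we have $\|x_t\|=O(1)$ and $\|\nabla p_t\|=O(T^{-2})$. Lemma 4 applies with $\tau=O(1/T)$, the matrices being kept constant after time $N$.

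Let $m$ bound the degrees of $\alpha$ and $\psi$, and define the error terms
$$e_t=T^{-2}+\sum_{j=0}^m\|\nabla v_{t-j}\|.$$
Lemma 5 and the Cauchy–Schwarz inequality give
$$e_t=O(1/T),\qquad\sum_te_t=O(T^{-1/2}).\tag{14}$$

**A weighted energy estimate.** Fix a smooth nonincreasing function $\omega$ that equals $1$ on $(-\infty,1-\beta]$ and $0$ on $[1,\infty)$. Put
$$w(t)=t\,\omega(t/N),\qquad\chi(t)=\omega(t/N)^2.$$
Then $w'=O(1)$, $w''=O(1/T)$, $\chi'=O(1/T)$ and $\chi''=O(T^{-2})$.

Let $g_t=w(t)v_t$ for $k<t\le N$, and let $g_t=0$ otherwise. Each $g_t$ is $O(1)$, so Lemma 4 gives $\langle g,\mathcal Pg\rangle\ge-O(1/T)$.

Because $\sum_jj\alpha_j=-s$ and $\sum_jj\psi_j=0$, Taylor expansion of $w$ yields
$$\begin{aligned}(\mathcal Pg)_t-w(t)(\mathcal Pv)_t&=\sum_j\big(w(t-j)-w(t)\big)(\alpha_jI-\psi_jB_{t-j})v_{t-j}\\&=s\,w'(t)v_t+O(e_t).\end{aligned}$$
Take the inner product with $g_t$, sum over $t$, and apply (10), (11) and (14). Since $(k+1)/n\to\beta$, we obtain
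$$0\le16\beta^2+s\sum_t\Big(w(t)w'(t)\|v_t\|^2-w(t)^2\langle v_t,\nabla p_t\rangle\Big)+o(1).\tag{15}$$

We have $w^2=t^2\chi$ and $ww'=t\chi+\frac12t^2\chi'$. By (8), $t\nabla p_t=v_t-p_t+O(e_t)$. The summand in (15) therefore equals
$$\tfrac12\chi'(t)\|tv_t\|^2+\chi(t)\langle v_t,x_{t-1}\rangle+O(e_t).$$
Next, $2\langle v_t,x_{t-1}\rangle=\|x_t\|^2-\|x_{t-1}\|^2-\|v_t\|^2$. Summation by parts, with $x_k=0$ and $\chi(N+1)=0$, gives
$$\sum_t\chi(t)\langle v_t,x_{t-1}\rangle=-\frac12\sum_t\chi'(t)\|x_t\|^2+O(1/T).$$
Substituting into (15) and using $s>1$, we arrive at
$$\sum_t\big(-\chi'(t)\big)\big(\|tv_t\|^2-\|x_t\|^2\big)\le32\beta^2+o(1).\tag{16}$$

**From the potential to the residual.** At $\zeta=1$, the polynomials $\alpha/(1-\zeta)$ and $\psi/(1-\zeta)$ take the values $s$ and $0$. Hence
$$\sum_j\alpha_jx_{t-j}=sv_t+O(e_t),\qquad\sum_j\psi_jF(x_{t-j})=O(e_t).$$
Set $U_t=tu_t/s$. Equation (9) now gives $U_t+x_t=-tv_t+O(Te_t)$. Monotonicity of $F+A$ gives $\langle U_t,x_t-z^*\rangle\ge0$. Therefore
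$$\begin{aligned}\|tv_t\|^2-\|x_t\|^2&=\|U_t\|^2+2\langle U_t,x_t\rangle+O(Te_t)\\&\ge\|U_t\|^2-2\|z^*\|\|U_t\|-O(Te_t).\end{aligned}$$

The weights $-\chi'(t)$ are nonnegative, are $O(1/T)$, vanish for $t<(1-\beta)N$, and sum to $1+O(1/T)$. By (14) and (16), some $t\in[(1-\beta)N,N]$ satisfies
$$\|U_t\|^2-2\|z^*\|\|U_t\|\le32\beta^2+o(1).$$
With (7), this gives $\|U_t\|\le2+6\beta$ for large $T$. Also $N\ge(1-3\beta)T$ for large $T$. Consequently,
$$r^{tan}(z_{\rm out})\le\|u_t\|\le\frac{s(2+6\beta)}{(1-\beta)(1-3\beta)}\cdot\frac1T.$$
Choose the polynomials in Lemma 3 so that $2s<\Gamma(\mu)+\varepsilon/2$, and then choose $\beta$ small enough. ∎

## Appendix B: Auxiliary Propositions

Composite FEG (Lee and Kim, 2021; Cai et al., 2024) sets $u_0=0$ and iterates
$$y_j=z_0+\tfrac j{j+1}\big(z_j-z_0-(\eta+2\rho)u_j\big),\qquad z_{j+1}=J_{\eta A}\big[y_j-\eta F(y_j)+\tfrac j{j+1}\eta u_j\big],$$
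where $u_{j+1}$ is the computed residual at $z_{j+1}$. Running $n$ iterations takes $2n$ gradient calls and $n$ resolvent calls.

The following potential argument is known from these papers and from Jiang and Yoon (2026). We include it to have the exact constants under our assumptions.

**Proposition 1.** *Suppose Assumption 1 holds, with monotonicity of $F+A$ relaxed to $\rho$-comonotonicity for some $\rho\le0$. If $-2\rho<\eta\le1/L$, then for every $n\ge1$,*
$$\|u_n\|\le\frac{2R}{(\eta+2\rho)n}.$$
*If $\rho=0$ and $\eta=1/(2L)$, then also $\|z_n-z^*\|\le(1+n^{-1/2})R$.*

*Proof.* Translate so that $z_0=0$. Replacing $(F,A,\rho)$ by $(\eta F,\eta A,\rho/\eta)$, we may assume $\eta=1$. Define
$$U_j=ju_j,\qquad b_j=j(z_j-y_{j-1}),\qquad\xi_j=j\big(F(z_j)-F(y_{j-1})\big),\qquad\tilde z_j=z_j-\rho u_j.$$
The update rule gives
$$U_j-U_{j-1}=\xi_j-b_j,\qquad b_j=jz_j-(j-1)z_{j-1}+(1+2\rho)U_{j-1}.\tag{17}$$
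Let $\Psi_j=\frac{1+2\rho}2\|U_j\|^2+\langle U_j,\tilde z_j\rangle$, so that $\Psi_0=0$. Expanding with (17) yields
$$\Psi_j-\Psi_{j-1}=\tfrac12\big(\|\xi_j\|^2-\|b_j\|^2\big)-j(j-1)\langle u_j-u_{j-1},\tilde z_j-\tilde z_{j-1}\rangle.$$
For $j\ge2$, the last inner product is nonnegative by comonotonicity. Comonotonicity also gives $\langle u_n,\tilde z_n-z^*\rangle\ge0$. Since $\|\xi_j\|\le\|b_j\|$, it follows that
$$\tfrac{1+2\rho}2\|U_n\|^2-R\|U_n\|\le\Psi_n\le\tfrac12\sum_{j=1}^n\big(\|\xi_j\|^2-\|b_j\|^2\big)\le0.\tag{18}$$
This proves the first claim.

Under the hypotheses of the second claim, $\|b_j\|\ge2\|\xi_j\|$, and the left side of (18) is at least $-R^2/2$. Hence $\sum_{j\le n}\|\xi_j\|^2\le R^2/3$. By (17),
$$U_j+j(z_j-z^*)=(j-1)(z_{j-1}-z^*)-z^*+\xi_j.$$
Taking the inner product with $z_j-z^*$ and using monotonicity, we get
$$j\|z_j-z^*\|\le(j-1)\|z_{j-1}-z^*\|+R+\|\xi_j\|.$$
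Summing over $j$ and applying the Cauchy–Schwarz inequality gives $n\|z_n-z^*\|\le nR+\sqrt{n/3}\,R$. ∎
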